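# Maximal Tolerable Cyber Attacks in Deterministic Supervisory Control of Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a sensor attack can be before deterministic supervisory control becomes impossible. We use the ALTER model, with a finite plant and a regular, CA-D-controllable specification. An attack model is *tolerable* if some supervisor has both its large and its small language equal to the specification. It is *maximal* if no word can be added to any attack language without losing this property. We prove that checking maximality of a regular attack model is PSPACE-complete. Every regular tolerable model extends to a maximal one with recursive attack languages. However, there is a plant with one attackable transition for which no maximal model is even context-free, so that no finite-state supervisor withstands a maximal attack. When the number of attackable transitions is not bounded, it is undecidable whether such a finite-state supervisor exists.

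## I. Introduction

The controller of a cyber-physical system knows its plant only through sensor readings, and an attacker who reaches the network can rewrite them. For a discrete event system (DES), the usual defense is to describe what the attacker can do and to design a supervisor against that description. The description is often the least certain part of the design. It is therefore useful to fix the plant and the specification, and to ask for the largest attacks that can be withstood. We first review related work.

In [2], supervisors are designed against a given family of adversaries that corrupt output symbols. In [3], the ALTER model is introduced: each attackable transition may be reported as any word of its *attack language*. The upper bound on the closed-loop behavior (the large language) is studied in [3], [5], and the lower bound (the small language) in [4].

In [1], Lin, Wang, Chen, and Yin call a supervisor deterministic when the two bounds coincide. They prove that CA-D-controllability and CA-D-observability characterize its existence. They also observe that larger attack languages make the condition harder to meet. All these works take the attack model as given.

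In [6], a supervisor is chosen to maximize the family of plants for which it is correct. In [7], tolerance is measured by sets of additional plant transitions, of which there are finitely many. In [8], strategies that are optimally resilient to disturbances are shown typically to need no more memory than ordinary winning strategies.

The closest mathematical results concern codes. Every regular code is contained in a regular maximal code [9], and the same holds for comma-free codes [10]. For properties that forbid pairs of words related by a transducer, maximality of a regular language is PSPACE-complete [11], [12], and maximal extensions are constructed in [13]. In that setting, the words that can be added to a regular language form a regular set. Under ALTER attacks they need not, because a new word can be used many times in two executions and can overlap its own copies.

To our knowledge, maximal tolerable ALTER models have not been studied. This paper makes three contributions.

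1. Maximal models always exist above tolerable ones, but for one plant with a single attackable transition, none is context-free (Proposition 2 and Theorem 1).
2. The existence of a finite-state supervisor that withstands some maximal model is undecidable (Theorem 2).
3. Whether a given regular model is maximal is nevertheless decidable, and PSPACE-complete (Theorem 3).

The third result rests on a bound for the length of a shortest addable word. Shortest unbordered words in regular languages are bounded in [14]. We need a bound that allows borders and constrains the automaton states at which they begin and end.

Section II reviews the model. Section III introduces maximal tolerable attacks. Section IV considers finite-state supervisors. Section V shows how to check maximality. Section VI gives an example.

## II. Discrete Event Systems under Cyber-Attacks

We follow [1]. The plant is a finite deterministic automaton $G=(X,\Sigma,\xi,x_0,X_m)$. Its controllable, uncontrollable, and observable events are $\Sigma_c$, $\Sigma_{uc}$, and $\Sigma_o$. The specification is $J=L(H)$, where $H$ is the accessible sub-automaton on a set $X_H\subseteq X$ of legal states.

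A transition is *attackable* if its event belongs to a given set $\Sigma_o^a\subseteq\Sigma_o$. An *attack model* $\pi$ assigns a nonempty language $A_{tr}\subseteq\Sigma_o^*$ to each attackable transition $tr$. The model is *regular* if all its languages are regular. Models are ordered by componentwise inclusion.

For $w\in L(G)$, the set $\Phi^\pi(w)$ of possible observations is obtained by erasing unobservable events and replacing each occurrence of an attackable transition $tr$ by any word of $A_{tr}$.

A supervisor is a map $\mathcal S:\Sigma_o^*\to2^\Sigma$ with $\Sigma_{uc}\subseteq\mathcal S(v)$ for all $v$. It is *finite-state* if it is computed by a finite Moore machine. The attacker can also enable or disable the events of a set $\Sigma_c^a\subseteq\Sigma_c$.

The large language $L_a$ and the small language $L_r$ are defined recursively. Both contain $\varepsilon$, and for $w\sigma\in L(G)$,

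$$
\begin{aligned}
w\sigma\in L_a&\iff w\in L_a\wedge\big(\sigma\in\Sigma_{uc}\cup\Sigma_c^a\ \vee\ (\exists v\in\Phi^\pi(w))\,\sigma\in\mathcal S(v)\big),\\
w\sigma\in L_r&\iff w\in L_r\wedge\sigma\notin\Sigma_c^a\wedge(\forall v\in\Phi^\pi(w))\,\sigma\in\mathcal S(v).
\end{aligned}
$$

We say that $\mathcal S$ *achieves $J$ under $\pi$* if $L_a=L_r=J$. By [1, Theorem 1], this requires CA-D-controllability:

$$J(\Sigma_{uc}\cup\Sigma_c^a)\cap L(G)\subseteq J\quad\text{and}\quad J\subseteq(\Sigma-\Sigma_c^a)^*.$$

This condition does not involve $\pi$, and we assume it throughout.

## III. Maximal Tolerable Attacks

**Definition 1.** An attack model is *tolerable* if some supervisor achieves $J$ under it. It is *maximal* if it is tolerable and no strictly larger model is tolerable. A supervisor is *maximally resilient* if it achieves $J$ under some maximal model.

Tolerability is preserved when attack languages shrink. Hence a tolerable model is maximal if and only if no single word can be added to it.

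For $x\in X_H$, let $O(x)$ be the union of $\Phi^\pi(w)$ over all $w\in J$ that lead to $x$. Let $X_\sigma^+$ be the set of legal states at which $\sigma$ leads to a legal state. Let $X_\sigma^-$ be the set of legal states at which it leads to an illegal state. A *conflict pair* is an element of $X_\sigma^+\times X_\sigma^-$ for some $\sigma$.

The following proposition restates the CA-D-observability condition of [1]. We include the proof because we need it for nonregular models.

**Proposition 1.** A model $\pi$ is tolerable if and only if $O(x)\cap O(x')=\emptyset$ for every conflict pair $(x,x')$. If $\pi$ is tolerable and regular, a finite-state supervisor achieves $J$ under it.

*Proof.* If $L_r=J$, then $\mathcal S$ enables $\sigma$ on $O(x)$ for all $x\in X_\sigma^+$. If $L_a=J$, then it disables $\sigma$ on $O(x')$ for all $x'\in X_\sigma^-$. This gives necessity.

Conversely, let $\mathcal S(v)$ contain $\sigma$ unless $v\in O(x')$ for some $x'\in X_\sigma^-$. By disjointness and CA-D-controllability, induction on length gives $J\subseteq L_r\subseteq L_a\subseteq J$. If $\pi$ is regular, so are the sets $O(x')$. ∎

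For regular $\pi$, construct a nondeterministic automaton $\mathcal N$ with state set $Q\supseteq X_H$ as follows. In $H$, replace unobservable events by $\varepsilon$, and replace each attackable transition by an automaton for its attack language. The words leading to $x\in X_H$ form $O(x)$. Tolerability can therefore be checked in polynomial time, by running two copies of $\mathcal N$ on a common word as in [16].

**Proposition 2.** Every tolerable model is contained in a maximal one. If the given model is regular, the maximal one can be chosen with recursive attack languages.

*Proof.* Enumerate all pairs $(tr,u)$, and add $u$ to $A_{tr}$ whenever the result is tolerable. A violation of Proposition 1 uses finitely many attack words, so the limit is tolerable. A rejected word can never be added later, so the limit is maximal. If the initial model is regular, so is every stage, and each decision is effective. ∎

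The next proposition uses the saturation argument of Conway's factor theory [15].

**Proposition 3.** If a finite-state supervisor achieves $J$ under $\pi$, it also does so under a regular model containing $\pi$. Hence a maximally resilient finite-state supervisor exists if and only if a regular maximal model exists.

*Proof.* Add to each $A_{tr}$ every word that acts on the states of the supervisor in the same way as some word of $A_{tr}$. The resulting languages are regular, and the set of commands that can follow each plant string is unchanged. If $\pi$ is maximal, nothing was added, so $\pi$ is regular. The converse follows from Proposition 1. ∎

## IV. Maximally Resilient Finite-State Supervisors

Both results of this section use one family of plants.

A *domino system* is a finite set $\mathcal T$ of tiles with relations $\mathrm{Hor},\mathrm{Ver}\subseteq\mathcal T\times\mathcal T$. A *periodic tiling* is a map $\mathbb Z^2\to\mathcal T$ that is periodic in both coordinates and respects these relations on horizontal and vertical neighbors. Its existence is undecidable, and complete for the recursively enumerable (r.e.) sets [18].

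Let $\Omega=\{a,\#\}$. A *type* is a triple $d=(\theta,r,s)\in\mathcal T\times\mathbb Z_3\times\mathbb Z_3$. We use one attack language $A_d$ for each type, and one further language $A_0$. Put

$$
U_0=a^*\#a^*\#a^*,\qquad U_{(\theta,r,s)}=\{a^i\#a^j: i\equiv r,\ j\equiv s \pmod 3\},\qquad C=a^*\cup a^*\#a^*.
$$

Consider the following tests.

- **Guards:** $A_\iota\cap(\Omega^*-U_\iota)=\emptyset$, where the index $\iota$ is $0$ or a type.
- **Overlap test:** $CA_0\,a^*\#a^*\cap CA_0=\emptyset$.
- **Cover tests:** $A_d\,\#a^*\cap A_0=\emptyset$ for every type $d$.
- **Horizontal tests:** $aA_{(\theta,r,s)}\cap A_{(\theta',r+1,s)}=\emptyset$ whenever $(\theta,\theta')\notin\mathrm{Hor}$.
- **Vertical tests:** $A_{(\theta,r,s)}\,a\cap A_{(\theta',r,s+1)}=\emptyset$ whenever $(\theta,\theta')\notin\mathrm{Ver}$.

**Lemma 1.** One can construct $G$ and $H$, with one attackable transition for each index, such that a model is tolerable if and only if it passes all the tests.

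*Proof.* For each index $\iota$, create a transition $(p_\iota,\sigma_\iota,q_\iota)$ whose attackable event $\sigma_\iota$ is used nowhere else. For each test $c$, create an observable event $\tau_c$ and two states $y_c,y'_c$.

If $c$ has the form $LA_\iota M\cap L'A_{\iota'}M'=\emptyset$, insert finite automata with fresh states that spell

- $\tau_cL$ from $x_0$ to $p_\iota$, and $M$ from $q_\iota$ to $y_c$;
- $\tau_cL'$ from $x_0$ to $p_{\iota'}$, and $M'$ from $q_{\iota'}$ to $y'_c$.

If $c$ is a guard, treat its left side in the same way, and spell $\tau_c(\Omega^*-U_\iota)$ directly from $x_0$ to $y'_c$. Fresh unobservable events implement $\varepsilon$-moves and nondeterministic choices, so $G$ is deterministic.

For each $c$, an unobservable controllable event $\kappa_c$ leads from $y_c$ to a legal sink and from $y'_c$ to the only illegal state. All other events are uncontrollable, $\Sigma_c^a=\emptyset$, and all states are marked. Then $J$ is CA-D-controllable, and the conflict pairs are exactly the pairs $(y_c,y'_c)$.

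A failure of test $c$ gives a word in $O(y_c)\cap O(y'_c)$. Conversely, a word in this intersection starts with some $\tau_{c'}$. There are three cases.

- If $c$ is a guard, then $c'=c$.
- If $c$ involves two different indices, then $c'$ involves both. No two tests involve the same two indices, because the vectors $\pm(1,0),\pm(0,1)$ are distinct modulo 3. Again $c'=c$.
- If $c$ is the overlap test, then $c'$ involves $A_0$. In every other test, the left context of $A_0$ is $\{\varepsilon\}\subseteq C$.

In each case, test $c$ fails. ∎

Call a word *plain* if it belongs to $\Omega^*$. All contexts in the tests are plain, so a plain attack word never fails a test together with a nonplain one.

Write $\langle i,j,k\rangle=a^i\#a^j\#a^k$. Suppose that $\langle i,j,k\rangle$ is used on the left of the overlap test and $\langle i',j',k'\rangle$ on the right. Counting the symbols $\#$, the left context must come from $a^*$ on the left side and from $a^*\#a^*$ on the right side. Comparing the two inner blocks shows that the test fails exactly when

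$$i'\le j\quad\text{and}\quad k\le j'.\tag{1}$$

**Lemma 2.** Let $\pi$ be tolerable, with $A_0$ context-free. There is an $N$ such that, whenever $i,k>j\ge N$, the word $\langle i,j,k\rangle$ is not in $A_0$ and can be added without failing a guard or the overlap test.

*Proof.* Let $N$ be the constant of Ogden's lemma [17] for $A_0\cap U_0$. Suppose that this language contains $\langle i,j,k\rangle$ with $j\ge N$, and mark the middle block. The two pumped factors contain no $\#$, so the language contains

$$\langle i+n\alpha,\ j+n\beta,\ k+n\gamma\rangle\qquad(n\ge0),$$

where $\beta>0$, and $\alpha=0$ or $\gamma=0$.

If $\gamma=0$, choose the right word of this family so that $k\le j'$, and then choose the left word with a large enough middle block. If $\alpha=0$, choose the left word first and the right word second. In both cases (1) holds, a contradiction.

Thus all middle blocks in $A_0\cap U_0$ are shorter than $N$. After a word with $i,k>j\ge N$ is added, its outer blocks are longer than every middle block. So (1) fails for every pair that involves it. ∎

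**Theorem 1.** There are $G$ and $H$ with one attackable transition for which tolerable models exist, but no maximal model has a context-free attack language. For this system, whenever a finite-state supervisor achieves $J$ under a model, another finite-state supervisor achieves $J$ under a strictly larger model.

*Proof.* Take $\mathcal T=\emptyset$. Only one guard and the overlap test remain, and $A_0=\{\sigma_0\}$ passes them. By Lemma 2, a word can be added to every context-free tolerable model. For the second statement, pass to a regular model by Proposition 3, add a word, and apply Proposition 1. ∎

**Theorem 2.** Given $G$ and $H$, it is undecidable whether a maximally resilient finite-state supervisor exists, or equivalently, whether a regular maximal model exists. The problem is r.e.-complete, even if $\Sigma_c^a=\emptyset$ and each attackable event labels only one transition.

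*Proof.* Membership follows by enumerating regular models and applying Theorem 3 below. For hardness, we show that the plant of Lemma 1 has a regular maximal model if and only if the domino system has a periodic tiling.

(IF) Let $f$ be a periodic tiling. Let $Z$ be the set of nonplain words whose longest plain suffix contains an even number of symbols $\#$. Put $A_0=Z$, and for $d=(\theta,r,s)$ put

$$A_d=\{\sigma_d\}\cup\{a^i\#a^j\in U_d:f(i,j)=\theta\}.$$

These languages are regular. The guards hold. The horizontal and vertical tests hold because $f$ is a tiling. The overlap and cover tests hold by the parity condition in $Z$.

No word can be added to $A_0$:

- A nonplain word outside $Z$ belongs to $Z\#a^*$ and fails the overlap test.
- A plain word outside $U_0$ fails the guard.
- A word of $U_0$ fails a cover test, since $f$ is defined everywhere.

Now enlarge the languages $A_d$ one at a time. No test contains the same $A_d$ twice. With the other languages fixed, the words forbidden in $A_d$ therefore form a regular set, obtained by concatenations, quotients, and finite unions. Replace $A_d$ by the complement of that set. Later enlargements only forbid more words, so one pass produces a regular maximal model.

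(ONLY IF) Let $\pi$ be regular and maximal, and take $N$ from Lemma 2. For $i>j\ge N$, adding $\langle i,j,i\rangle$ to $A_0$ must fail a cover test. Hence

$$D(i,j)=\{d:a^i\#a^j\in A_d\}$$

is nonempty for $i>j\ge N$.

By regularity, there are $N'$ and $M$ such that, for $i,j\ge N'$, the set $D(i,j)$ depends only on $i$ and $j$ modulo $M$. Every pair of residues has representatives with $i>j\ge\max(N,N')$. So $D(i,j)\ne\emptyset$ for all $i,j\ge N'$.

Choose the least type of $D(i,j)$ in a fixed order. By the guards, its residues are those of $(i,j)$ modulo 3. By the horizontal and vertical tests, the tiles chosen at neighboring points are compatible. This tiling of a quadrant has period $M$ in both coordinates, so it extends to a periodic tiling. ∎

## V. Checking Maximality

**Theorem 3 (Checking Maximality).** Given $G$, $H$, and a regular model whose languages are given by nondeterministic automata, deciding whether the model is maximal is PSPACE-complete. Hardness holds with one attackable transition. The upper bound also holds for maximality among models in which prescribed groups of transitions share an attack language.

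We first express addability as a condition on the borders of a word. We then bound the length of a shortest witness, and finally check a witness without storing it.

For a word $u$ of length $n$, let $u[i,j)$ be the factor between positions $i$ and $j$, where $0\le i\le j\le n$. A *border* is a length $b$ with $0<b<n$ and $u[0,b)=u[n-b,n)$. Equivalently, $n-b$ is a period of $u$.

**Definition 2.** Consider a finite directed graph whose edges are labeled by letters, together with a set $\mathcal P$ of *admissible* ordered pairs of vertices. A path $\lambda_0,\dots,\lambda_n$ spelling $u$ is *sound* if $(\lambda_b,\lambda_{n-b})\in\mathcal P$ for every border $b$ of $u$.

### A. Addable words and sound paths

Let $\pi$ be regular and tolerable. Let $E$ be a single attackable transition, or a group of them, with attack language $A$. A word $u\notin A$ is *addable* if adding it at all transitions of $E$ preserves tolerability. Transitions outside $H$ have no effect on tolerability, so we discard them from $E$. Write $p_e$ and $q_e$ for the source and target of $e\in E$.

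A relation on the states of an automaton is *closed* if it is symmetric, contains $(x_0,x_0)$, and is preserved both by an $\varepsilon$-move in either component and by moves on the same letter in both components. The least closed relation consists of the pairs of states reached by a common word.

A *certificate* is a closed relation $R$ on $\mathcal N$ that contains no conflict pair and satisfies

$$(p_e,p_f)\in R\ \Rightarrow\ (q_e,q_f)\in R\qquad(e,f\in E).\tag{2}$$

We now define a graph. Its vertices record sets of reachable states, in the spirit of [21].

- A vertex $\lambda$ consists of an $\varepsilon$-closed set $\lambda^e\subseteq Q$ for each $e\in E$, and a state of the subset automaton for $A$.
- There is an edge from $\lambda$ to $\mu$ labeled $\sigma$ if each $\mu^e$ contains all $\sigma$-successors of $\lambda^e$, and the subset automaton makes its $\sigma$-move.
- The pair $(\lambda,\mu)$ is admissible if $p_f\in\mu^e$ implies $q_e\in\lambda^f$ for all $e,f\in E$.

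An *$R$-path* starts at the vertex with $\lambda^e=\{z:(p_e,z)\in R\}$ and the initial subset state. It ends at a vertex with $\lambda^e=\{z:(q_e,z)\in R\}$ and a rejecting subset state.

**Lemma 3.** A nonempty word $u$ is addable if and only if it is spelled by a sound $R$-path for some certificate $R$.

*Proof.* The subset component expresses $u\notin A$. Let $n=|u|$. Adding $u$ amounts to attaching to $\mathcal N$, for each $e\in E$, a path $e_0,\dots,e_n$ that spells $u$. Here $e_0=p_e$, $e_n=q_e$, and the interior states are new. Call the resulting automaton $\mathcal N_u$.

(ONLY IF) Let $\sim$ be the least closed relation on $\mathcal N_u$. Let $R$ be its restriction to $Q$, and let $\lambda_i^e=\{z\in Q:e_i\sim z\}$. Reading $u$ from both $p_e$ and $p_f$ gives (2). So $R$ is a certificate, and the $\lambda_i$ form an $R$-path.

Let $b$ be a border and suppose $p_f\in\lambda_{n-b}^e$. Reading $u[n-b,n)=u[0,b)$ from the pair $(e_{n-b},p_f)$ gives $q_e\sim f_b$. Thus $q_e\in\lambda_b^f$, and the path is sound.

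(IF) Let $R'$ be the symmetric closure of the set consisting of

- the pairs in $R$;
- the pairs $(e_i,z)$ with $0<i<n$ and $z\in\lambda_i^e$;
- the pairs $(e_i,f_j)$ with $0<j\le i<n$, $p_f\in\lambda_{i-j}^e$, and $u[i-j,i)=u[0,j)$.

For $z\in Q$ and all $0\le i\le n$, we have $(e_i,z)\in R'$ if and only if $z\in\lambda_i^e$. It follows that $R'$ is preserved by $\varepsilon$-moves and by joint moves that use at most one new edge.

Consider a joint move along the $i$th edge of path $e$ and the $j$th edge of path $f$, where $j\le i$. The definition of $R'$ and the equality of the two letters give $p_f\in\lambda_{i-j}^e$ and $u[i-j,i)=u[0,j)$. There are three cases.

- If $i<n$, the target pair is in $R'$ by definition.
- If $j<i=n$, then $j$ is a border. Soundness gives $q_e\in\lambda_j^f$, so the target pair is in $R'$.
- If $i=j=n$, then $(p_e,p_f)\in R$, and (2) applies.

Hence $R'$ is closed on $\mathcal N_u$. It contains no conflict pair, so the enlarged model is tolerable. ∎

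### B. Length of a shortest sound path

Call a word *$T$-periodic* if it has a period at most $T$. We use the following form of the theorem of Fine and Wilf [19].

**(FW)** If two factors with periods $\rho$ and $\rho'$ overlap in at least $\rho+\rho'$ letters, their union has period $\gcd(\rho,\rho')$.

**Lemma 4.** Let $v$ be a word that is not $T$-periodic. Let $h$ and $t$ be the lengths of its longest $T$-periodic prefix and suffix. If $h\ge4T$ and $|v|\le h+t+T$, then every border of $v$ is at most $t$.

*Proof.* Suppose that $b>t$ is a border. The word $v[0,b)$ is also a suffix of $v$, so it is not $T$-periodic, and $b>h$. By (FW), its prefix of length $h$ and its suffix of length $t$ overlap in fewer than $2T$ letters. Hence $b>h+t-2T$, and $v$ has the period $|v|-b<3T$. Applying (FW) to $v$ and $v[0,h)$ shows that $v$ is $T$-periodic, a contradiction. ∎

**Lemma 5.** In a graph with $m$ vertices, a shortest sound path of positive length between two given vertices has length at most $2^{23}m^4$.

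*Proof.* Let $\lambda_0,\dots,\lambda_n$ be such a path, spelling $u$. We use the following observation.

**(S)** Let $0<i<j<n$. If the part between positions $i$ and $j$ is replaced by a shorter path, the new word has a border greater than $\min(i,n-j)$.

Indeed, any other border of the new word is a border of $u$ with the same pair of vertices. If there were no greater border, the new path would be sound and shorter.

*Step 1. Let $T\ge m+1$. If $u$ has a $T$-periodic prefix or suffix of length $4T$, then $n<16m^2T^2$.*

Let $h$ and $t$ be the lengths of the longest $T$-periodic prefix and suffix of $u$, with periods $\rho,\rho'\le T$. By reversing the graph and transposing $\mathcal P$ if necessary, assume $h\ge t$. Thus $h\ge4T$.

If $h<n$, then (FW) gives

$$h+t-n<2T.\tag{3}$$

In that case (FW) also shows that $u[D,h+1)$ is not $T$-periodic when $h-D\ge2T$. The symmetric statement holds at the other end of $u$. We prove three bounds.

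*(a) If $h<n$, then $n\le h+t+T$.* Otherwise, the part between positions $h+1$ and $n-t-1$ has length at least $m$. Replace it by a path of length less than $m$. The new word has the same values of $h$ and $t$, and its length is at most $h+t+T$. By Lemma 4 its borders are at most $t$, contradicting (S).

*(b) If $h<n$, then $h<t+(m+6)T$.* Otherwise, the positions $t+4T+r\rho$, for $0\le r\le m$, are all at most $h-2T$. Two of them, $i<j$, carry the same vertex. Delete the part between them, and put $D=j-i$.

The new word is $u[D,n)$. By (3), $j<n-t$. Hence the longest $T$-periodic prefix and suffix of the new word have lengths $h-D\ge4T$ and $t$. By (a) and Lemma 4, its borders are at most $t\le\min(i,n-j)$. This contradicts (S).

*(c) Whether or not $h<n$, we have $t<8T+2m^2T^2$.* Otherwise, the positions $4T+r\rho\rho'$, for $0\le r\le m^2$, are all at most $t/2$. Two of them, $i<j$, satisfy

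$$(\lambda_i,\lambda_{n-i})=(\lambda_j,\lambda_{n-j}).$$

Delete both the part from $i$ to $j$ and the part from $n-j$ to $n-i$. With $D=j-i$, the new word is $u'=u[D,n-D)$, of length $n'=n-2D>0$. Define

$$
\varphi(b)=\begin{cases}b,&b\le i,\\ b+D,&i<b\le n'-i,\\ b+2D,&b>n'-i.\end{cases}
$$

The vertices at positions $b$ and $n'-b$ of the new path are $\lambda_{\varphi(b)}$ and $\lambda_{n-\varphi(b)}$. To obtain a shorter sound path, it therefore suffices to show that $\varphi$ maps borders of $u'$ to borders of $u$. This is clear for $b\le i$, so let $b>i$ be a border of $u'$.

We claim that $\varphi(b)\le t$. If $h=n$, then $t=n$ and there is nothing to prove. If $h<n$, then (3) gives $n-t\ge n-h>t-2T\ge j$. Hence the longest $T$-periodic prefix and suffix of $u'$ have lengths $h-D\ge4T$ and $t-D$. By (a) and Lemma 4, $b\le t-D\le n'-i$. So $\varphi(b)=b+D\le t$, as claimed.

The prefix and the suffix of $u$ of length $\varphi(b)$ thus have periods $\rho$ and $\rho'$, respectively. Each contains $u'[0,b)$ at offset $0$ or $D$. Since $b>4T$, (FW) gives both of them the period $\gcd(\rho,\rho')$, which divides $D$. They are therefore equal, and $\varphi(b)$ is a border of $u$. This proves (c).

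If $h=n$, then $n=t$ and (c) proves Step 1. Otherwise, (a)–(c) and $T\ge2$ give

$$n<2t+(m+7)T<4m^2T^2+(m+23)T\le16m^2T^2.$$

*Step 2.* Suppose that $n>2^{23}m^4$, and put $B=69m$. Since $16\cdot690^2<2^{23}$, Step 1 yields the following.

**(A)** For $T\in\{17m,\,2B,\,10B\}$, neither the prefix nor the suffix of $u$ of length $4T$ is $T$-periodic. In particular, any two occurrences of one of these words start more than $T$ positions apart.

There is an $\ell\in\{8B,9B\}$ such that $\gamma=u[n-\ell,n)$ does not occur in $u$ at any of the positions $1,\dots,B$. Otherwise, the suffix of length $8B$ would occur once at a position in $[1,B]$ and once at a position in $[B+1,2B]$, contrary to (A). Also by (A), at most 16 occurrences of $\gamma$ start in $(B,33B]$.

For $r=0,\dots,16$, put $i_r=40B+rm\le41B$. Replace the part between $i_r$ and $n-\ell$ by a path spelling a word $w_r$ with $|w_r|<m$. By (S), the word

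$$v_r=u[0,i_r)\,w_r\,\gamma$$

has a border $\ell+g_r$ with $g_r\ge1$. The corresponding period is $\rho_r=i_r+|w_r|-g_r$.

If $\ell+g_r>i_r$, then $\rho_r<\ell+m\le10B$. This makes $u[0,40B)$ a $10B$-periodic word, contrary to (A). So $\ell+g_r\le i_r$, and $\gamma$ occurs in $u$ at position $g_r$. It follows that $g_r\in(B,33B]$.

There are 17 indices and at most 16 such positions. Hence $g_r=g_{r'}$ for some $r<r'$, and then

$$0<\rho_{r'}-\rho_r<17m.$$

Since $g_r>69m$, we have $\rho_r+68m<i_r$, and likewise for $r'$. The prefix $u[0,68m)$ therefore occurs in $u$ at both $\rho_r$ and $\rho_{r'}$. This contradicts (A) for $T=17m$. ∎

### C. Proof of Theorem 3

*Upper bound.* Tolerability, and addability of $\varepsilon$, can be checked in polynomial time. By Savitch's theorem and closure of PSPACE under complement, it remains to find a nonempty addable word in nondeterministic polynomial space.

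Guess $E$, a certificate $R$, and the last vertex of an $R$-path. A vertex has polynomially many bits. By Lemmas 3 and 5, we can also guess the length $n$ of a sound path with polynomially many bits.

The path is too long to store, so we use fingerprints as in [20]. Regard words as integers in base $k=\max(2,|\Sigma_o|)$. Let $V$, $y_b$, and $z_b$ be the values of $u$, $u[0,b)$, and $u[n-b,n)$. For $1\le b\le n/2$,

$$
\begin{aligned}
b\text{ is a border}&\iff y_b=z_b,\\
n-b\text{ is a border}&\iff y_bk^n+V=Vk^b+z_b.
\end{aligned}
$$

The second equation says that $u[0,b)\,u=u\,u[n-b,n)$.

Guess a modulus $M$ with polynomially many bits, and the residue of $V$ modulo $M$. Guess the path from both ends toward the middle. At step $b$, keep only $b$, the vertices $\lambda_b$ and $\lambda_{n-b}$, and the residues of $y_b$ and $z_b$. Require that

$$
\begin{aligned}
(\lambda_b,\lambda_{n-b})\in\mathcal P\quad&\text{or}\quad y_b\not\equiv z_b \pmod M,\\
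(\lambda_{n-b},\lambda_b)\in\mathcal P\quad&\text{or}\quad y_bk^n+V\not\equiv Vk^b+z_b\pmod M.
\end{aligned}
$$

At the middle, check that the two halves join, using one more edge if $n$ is odd. Also check that the guessed residue of $V$ was correct.

Incongruent integers are unequal, so every accepted path is sound, whatever modulus was guessed.

Conversely, fix a sound path. At most $n$ nonzero differences must remain nonzero modulo $M$, and each has absolute value less than $k^{2n}$. Together they have at most $2n^2\log_2k$ prime factors. Some prime with $O(\log n+\log\log k)$ bits divides none of them, and with that modulus the path is accepted.

*Lower bound.* Universality of a nondeterministic automaton $\mathcal A$ over an alphabet $\Sigma_1$ is PSPACE-complete. Let $\Sigma_o=\Sigma_1\cup\{\sigma\}$, where $\sigma$ is new.

The plant has one attackable transition $(x_0,\sigma,y)$, with attack language $\Sigma_o^*\sigma\Sigma_o^*$. It also has a branch from $x_0$ to $y'$ that spells $L(\mathcal A)$. Construct this branch, and make $(y,y')$ the only conflict pair, as in Lemma 1.

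The model is tolerable, and its addable words are exactly those of $\Sigma_1^*-L(\mathcal A)$. So it is maximal if and only if $\mathcal A$ is universal. ∎

The upper bound uses only an automaton with distinguished edges and forbidden pairs of states. It therefore applies beyond supervisory control. Let $K_1,K_2$ be regular languages over an alphabet extended by one variable, and let $K_i[A]$ be the result of substituting the language $A$ for that variable. Given nondeterministic automata for $K_1$, $K_2$, and $A$, one can decide in polynomial space whether $A$ is maximal subject to $K_1[A]\cap K_2[A]=\emptyset$.

## VI. An Illustrative Example

Consider the plant of Theorem 1, and let $c$ be its overlap test. After $\tau_c$, the plant produces a word of $C$ and then executes the attackable transition. It may then either move silently to $y'_c$, where $\kappa_c$ must be disabled, or produce a word of $a^*\#a^*$ and reach $y_c$, where $\kappa_c$ must be enabled.

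*Case 1. No attack.* Let $A_0=\{\sigma_0\}$. By (1), the word $\langle i,j,k\rangle$ is addable exactly when $i>j$ or $k>j$. Thus the addable words form a nonregular set even for the attack-free model.

*Case 2. A maximal attack.* With $Z$ as in the proof of Theorem 2, let

$$A_0=Z\cup\{\langle i,j,k\rangle: i>j,\ k\ge j\}.$$

This model is tolerable, because (1) would give $j\le k\le j'<i'\le j$.

It is also maximal. Words outside $Z\cup U_0$ are excluded as in the proof of Theorem 2. A word $\langle i,j,k\rangle$ with $i\le j$ fails the overlap test together with $\langle j+1,j,j\rangle$. A word with $k<j$ fails it together with $\langle j,j-1,j-1\rangle$.

Suppose that the supervisor observes $\tau_c\,a^{n_1}\#a^{n_2}\#a^{n_3}\#a^{n_4}$. If the plant is at $y_c$, then $n_2\le n_3$. If it is at $y'_c$, then $n_2>n_3$. A supervisor with one counter can make this comparison. By Theorem 1, no finite-state supervisor achieves $J$ under this model or under any other maximal one.

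## VII. Conclusions

We studied the largest ALTER attacks under which a CA-D-controllable specification can be achieved deterministically. Maximality of a regular attack model can be checked in polynomial space, and this problem is PSPACE-complete. Maximal resilience may require infinite memory even with one attackable transition, and whether finite memory suffices is undecidable in general. By [1, Theorem 3], the same models are tolerable for nonblocking control of an $L_m(G)$-closed language with prefix closure $J$, so the results apply there too.

The reduction in Theorem 2 uses an unbounded number of attackable transitions. We leave open whether the existence of a regular maximal model is decidable when there is only one.

## References

[1] F. Lin, C. Wang, J. Chen, and X. Yin, "Deterministic and nonblocking supervisory control of discrete event systems under cyber attacks," arXiv:2605.25807, 2026.

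[2] M. Wakaiki, P. Tabuada, and J. P. Hespanha, "Supervisory control of discrete-event systems under attacks," arXiv:1701.00881, 2017.

[3] S. Zheng, S. Shu, and F. Lin, "Modeling and control of discrete event systems under joint sensor-actuator cyber attacks," arXiv:2209.13318, 2022.

[4] "Supervisory control of discrete event systems for small language under cyber attacks," arXiv:2508.02083, 2025.

[5] S. Zheng, S. Shu, and F. Lin, "CA-observability of discrete event systems under cyber attacks," arXiv:2610.08263, 2026.

[6] J. E. R. Cury and B. H. Krogh, "Robustness of supervisors for discrete-event systems," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[7] R. Meira-Góes, E. Kang, S. Lafortune, and S. Tripakis, "On tolerance of discrete systems with respect to transition perturbations," arXiv:2110.04200, 2021.

[8] D. Neider, A. Weinert, and M. Zimmermann, "Synthesizing optimally resilient controllers," arXiv:1709.04854, 2017.

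[9] A. Ehrenfeucht and G. Rozenberg, "Each regular code is included in a maximal regular code," *RAIRO Inform. Théor. Appl.*, vol. 20, 1986.

[10] N. H. Lam, "Completing comma-free codes," *Theoret. Comput. Sci.*, vol. 301, 2003.

[11] K. Dudzinski and S. Konstantinidis, "Formal descriptions of code properties: Decidability, complexity, implementation," *Int. J. Found. Comput. Sci.*, vol. 23, 2012.

[12] S. Konstantinidis, "Some remarks on marginal code languages," arXiv:2602.17309, 2026.

[13] S. Konstantinidis and M. Mastnak, "Embedding rationally independent languages into maximal ones," arXiv:1507.00600, 2015.

[14] T. Anderson, J. Loftus, N. Rampersad, N. Santean, and J. Shallit, "Detecting palindromes, patterns and borders in regular languages," arXiv:0711.3183, 2007.

[15] J. H. Conway, *Regular Algebra and Finite Machines*. Chapman and Hall, 1971.

[16] J. N. Tsitsiklis, "On the control of discrete-event dynamical systems," *Math. Control Signals Systems*, vol. 2, 1989.

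[17] W. Ogden, "A helpful result for proving inherent ambiguity," *Math. Systems Theory*, vol. 2, 1968.

[18] Y. Gurevich and I. Koryakov, "Remarks on Berger's paper on the domino problem," *Siberian Math. J.*, vol. 13, 1972.

[19] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[20] R. M. Karp and M. O. Rabin, "Efficient randomized pattern-matching algorithms," *IBM J. Res. Develop.*, vol. 31, 1987.

[21] M. Y. Vardi, "A note on the reduction of two-way automata to one-way automata," *Inform. Process. Lett.*, vol. 30, 1989.
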